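\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Linear-Time Encoding Without Small Trapping Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeat multiple accumulate (RMA) codes are easy to encode, but they contain small $(a,b)$ trapping sets with $b/a$ arbitrarily close to zero. Random regular low-density parity-check (LDPC) codes avoid such sets, but no linear-time encoder is known for them. We ask whether this trade-off is necessary. We show that it is for bounded-degree graphs that are encoded by back-substitution, and that it is not in general. Rewiring an arbitrarily small constant fraction of the accumulator checks gives the RMA ensemble a linear trapping set distance and preserves linear-time encoding. Moreover, for all $3\le c<d$ and $\varepsilon>0$, and for infinitely many lengths $N$, there are $(c,d)$-regular LDPC codes, of girth at least any prescribed constant, in which every trapping set with $a\le\alpha N$ has $b\ge(c-2-\varepsilon)a$, and which are encoded with fewer XOR gates than the Tanner graph has edges. The ratio $c-2$ is optimal. The results are asymptotic, and the constant $\alpha>0$ is very small.
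\end{abstract}

\section{Introduction}

A sparse-graph code should be cheap to encode, and its graph should avoid the small substructures on which iterative decoders stall. An $(a,b)$ trapping set \cite{ric03} is a set of $a$ variable nodes to which exactly $b$ check nodes are joined an odd number of times. We call a graph \emph{$(t,\Delta)$-free} if every such set with $a\le t$ has $b\ge\Delta a$. A family of codes of length $N$ has \emph{linear trapping set distance} if its graphs are $(\alpha N,\Delta)$-free for some fixed $\alpha,\Delta>0$. Regular LDPC ensembles of variable degree at least three, and some protograph ensembles, have this property \cite{mil07,asrd07}.

Koller, Graell i Amat, Kliewer, and Costello \cite{kgkc09} computed the trapping set enumerator of repeat multiple accumulate (RMA) codes. They found that these codes, which have very simple encoders and can have linear minimum distance, do not have linear trapping set distance. This suggests a question: are small trapping sets the price of a fast encoder?

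The known encoders do not settle it. Richardson and Urbanke \cite{ru01} encode in time $O(N+g^2)$, where the gap $g$ measures how far the parity-check matrix is from triangular form. This is quadratic for the $(3,6)$-regular ensemble, and the optimized ensembles for which it is linear have sublinear minimum distance \cite{dru06}. Expander codes \cite{ss96} are decodable in linear time, but to obtain linear-time encoding Spielman \cite{spi96} passed to different codes, whose graphs are triangular. Fourier methods give subquadratic but superlinear encoders for some expander codes \cite{lr97}. Haley, Grant, and Buetefuer \cite{hgb02} design LDPC codes that can be encoded by Jacobi iteration. A linear-time encoder for all LDPC codes was claimed in \cite{lm10} and refuted in \cite{dds23}. We know of no earlier family of bounded-degree Tanner graphs of positive rate that combines linear trapping set distance with a linear-size encoder.

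In this paper we answer the question. We first show that, for bounded degrees, linear trapping set distance forces a gap linear in $N$. This explains the finding of \cite{kgkc09} for every choice of interleavers. We then show that a linear gap can be closed in linear time, provided that the equations to be solved reduce to a smaller copy of themselves. This gives an explicit accumulator with feedback that repairs the RMA ensemble, as well as explicit lossless expander codes with linear-size encoders.

Our main result, Theorem~\ref{thm:main}, covers every pair of degrees $3\le c<d$, including $(3,6)$. For a geometric sequence of lengths, it gives regular codes whose small sets expand at the optimal rate up to any $\varepsilon>0$, as in a random graph, and whose encoders use fewer than $cN$ gates. These graphs are specially designed and come from a randomized construction. Throughout, a gate is a two-input XOR, fan-out is free, and an encoder is a linear bijection from the messages onto the whole code.

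\section{Trapping sets of triangular factor graphs}

We identify a set of variable nodes with its indicator word $x$ and write $|x|$ for its weight. As in \cite{kgkc09}, all variable nodes count, whether or not they are transmitted.

A factor graph is \emph{triangular} if its variables can be ordered so that different checks have different last neighbors. Each check then \emph{defines} its last neighbor as the sum of the others, and the remaining variables are \emph{information nodes}. The \emph{gap} of a graph is the least number of checks whose deletion makes it triangular. An RMA code with $L$ accumulators has gap $0$ without termination and at most $L$ with it.

\begin{thm}\label{thm:gap}
Consider a factor graph with gap $g$ and variable degrees at most $c$, where $c\ge2$, in which a word of weight $W$ satisfies all checks. For every integer $1\le t\le W$ there is an $(a,b)$ trapping set with $t\le a\le ct$ and $b\le g+1$.
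\end{thm}
\begin{proof}
Delete $g$ checks and order the variables as above. For a variable $v$, let $F_v$ be the word that is $0$ before $v$, is $1$ at $v$, is $0$ at all later information nodes, and satisfies the checks defining the later variables. Among the retained checks, it violates only the one defining $v$, if there is one. A word is determined by its information bits and its syndrome on the retained checks. Comparing these gives
\[
F_v=\mathbf 1_v+\sum_{v'}F_{v'},
\]
where $v'$ runs over the at most $c$ later variables whose defining check contains $v$.

If some $F_v$ has weight at least $t$, take the last such $v$. Then $|F_v|\le1+c(t-1)\le ct$, and $F_v$ violates at most $g+1$ checks.

Otherwise, write the word of weight $W$ as the sum of the $F_v$ over the information nodes in its support. The first partial sum of weight at least $t$ has weight less than $2t$ and violates only deleted checks.
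\end{proof}

\begin{cor}\label{cor:gap}
If such a graph has $W>0$ and is $(\alpha N,\Delta)$-free with $\Delta>0$, then $g+1\ge\Delta\lfloor\alpha N/c\rfloor$.
\end{cor}
\begin{proof}
Freeness gives $W>\alpha N$. Take $t=\lfloor\alpha N/c\rfloor$; the case $t=0$ is trivial.
\end{proof}

Thus a bounded-degree repair of an RMA graph must change linearly many checks. Also, the bound $O(N+g^2)$ of \cite{ru01} is quadratic on every family of the kind we seek.

\section{An accumulate code with feedback}
\label{sec:feedback}

Fix a finite set $\Lambda$ and an integer $k\ge2$, and let $V_j$ be the space of binary functions on $\Lambda\times\Z_k^j$. We write indices as words, so that $wi$ is the word $w$ followed by the letter $i$. The repetition map $P:V_j\to V_{j+1}$ is given by $(Pz)(wi)=z(w)$. Linear maps $T_j:V_{j+1}\to V_j$, $j\ge0$, are \emph{compatible} if
\[
T_jP=PT_{j-1}\qquad\text{for all }j\ge1.
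\]
Both of our encoders have to solve an equation of the form
\begin{equation}\label{eq:loop}
z=s+T_jPz,\qquad s,z\in V_j .
\end{equation}
The following lemma does so by passing to ever smaller problems, in the spirit of \cite{spi96} and of multigrid methods.

\begin{lem}\label{lem:loop}
Let the $T_j$ be compatible. For $j\ge1$, the solutions of \eqref{eq:loop} correspond bijectively, through $z=s+Pz'$, to the solutions of
\[
z'=T_{j-1}s+T_{j-1}Pz'.
\]
If each $T_j$ can be applied with $mk^j$ gates, then reducing the equation from level $J$ to level $0$ and lifting a solution back takes at most $(m+k|\Lambda|)k^J/(k-1)$ gates.
\end{lem}
\begin{proof}
By compatibility, \eqref{eq:loop} reads $z=s+PT_{j-1}z$, so every solution has the form $s+Pz'$. Since $P$ is injective, $s+Pz'$ is a solution if and only if $z'=T_{j-1}(s+Pz')$. Level $j$ costs $mk^{j-1}+|\Lambda|k^j$ gates, and we sum over $1\le j\le J$.
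\end{proof}

Compatible maps arise from graph lifts. To obtain expanding ones, we apply the gadget construction of Golowich \cite{gol23} and of Cohen, Roth, and Ta-Shma \cite{crt23} to the iterated $2$-lifts of Bilu and Linial \cite{bl06}. The count of heavy vertices below follows \cite{gol23}.

\begin{lem}\label{lem:explicit}
Let $k\ge2$ be a power of two, $q\ge1$ an integer, and $0<\xi<1$. There are a set $\Lambda$ of size divisible by $q$, constants $h\ge1/\xi$ and $\alpha_1>0$, and compatible matrices $H_j:V_{j+1}\to V_j$, computable in time polynomial in their size, such that:
\begin{enumerate}
\item the row weights are bounded, and the column weights are at most $h$;
\item for every set $S$ of at most $\alpha_1|\Lambda|k^{j+1}$ columns of $H_j$, at least $(1-\xi)h|S|$ rows have exactly one $1$ in $S$;
\item $I+H_0P$ is invertible.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\eta=\xi/8$ and $m=\lceil1/\eta\rceil$. We use two known facts. First, there are $c_0$ and $\mu>0$ such that, for every large multiple $n$ of $km$, some bipartite graph with $n$ left vertices of degree $c_0$ and $n/(km)$ right vertices expands every set of at most $\mu n$ left vertices by a factor of at least $(1-\eta)c_0$ \cite[Prop.~12]{gol23}. We call this graph the gadget. Second, for every $D\ge3$ there are polynomial-time computable $D$-regular graphs $X_0,X_1,\ldots$, each a $2$-lift of its predecessor, whose nontrivial normalized eigenvalues have modulus at most $\lambda=O((\log^3D/D)^{1/2})$ \cite{bl06}. Let $D$ be a large multiple of $qkm$, so that $m^2\lambda\le\eta\mu$, and put $n=D^{m-1}$.

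The left vertices of a bipartite graph $Y_i$ are the walks $(v_1,\ldots,v_m)$ in $X_i$. For each pair $(t,v)$, join the $n$ walks with $v_t=v$ to $n/(km)$ new right vertices by a copy of the gadget, numbering these walks according to their projections to $X_0$. Then $Y_{i+1}$ is a $2$-lift of $Y_i$. The left degree is $c_1=mc_0\ge1/\eta$, and the left side is $k$ times as large as the right side.

Let $S$ be a set of at most $\lambda\mu n|X_i|$ walks. Call $(t,v)$ heavy if more than $\mu n$ walks in $S$ have $v_t=v$. For each $t$, at most $|S|/(\mu n)\le\lambda|X_i|$ pairs are heavy. By the expander mixing lemma, at most $2\lambda|S|/\mu$ walks are heavy at two given times. Hence all but $\eta|S|$ walks of $S$ are heavy at most once. The gadgets of the pairs that are not heavy therefore give $S$ at least
\[
(1-\eta)c_0(m-1)(1-\eta)|S|\ge(1-3\eta)c_1|S|
\]
neighbors. Since $c_1|S|$ edges leave $S$, at least $(1-6\eta)c_1|S|$ neighbors receive exactly one edge.

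Let $\Lambda$ be the right side of $Y_0$, and identify the left side with $\Lambda\times\Z_k$. Label the two sides of $Y_{j\log_2k}$ by $\Lambda\times\Z_k^j$ and $\Lambda\times\Z_k^{j+1}$, so that the covering map from level $j$ to level $j-1$ deletes the last letter. The adjacency matrices $H_j'$ are compatible, because a covering map is bijective on the edges at each vertex.

Finally, for a subset $\Lambda'\subseteq\Lambda$, form $H_j$ from $H'_j$ by flipping the entry in row $\nu w$ and column $\nu0w$ for all $\nu\in\Lambda'$ and $w\in\Z_k^j$. This preserves compatibility and flips the diagonal entries of $I+H_0'P$ indexed by $\Lambda'$. Deciding these entries one at a time, we can make every leading principal minor equal to $1$, which gives 3). At most one entry changes in each column. So 1) and 2) hold with $h=c_1+1$ and $\alpha_1=\lambda\mu$, since $(1-6\eta)c_1-1\ge(1-8\eta)h$.
\end{proof}

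Now let $N=|\Lambda|k^{J+1}$. The \emph{feedback accumulator} relates an input $v\in V_{J+1}$ to an output $x\in V_{J+1}$ by the checks
\begin{equation}\label{eq:acc}
\begin{split}
x(w0)&=v(w0)+(H_Jx)(w),\\
x(wi)&=v(wi)+x(w(i-1)),\qquad 1\le i<k .
\end{split}
\end{equation}
Only one check in $k$ differs from the ordinary accumulator.

To encode, let $x^0$ consist of the prefix sums of $v$ within each block of length $k$. The solutions of \eqref{eq:acc} are the words $x=x^0+Pz$ with $z=H_Jx^0+H_JPz$. By Lemmas~\ref{lem:loop} and~\ref{lem:explicit}, there is exactly one solution, and $O(N)$ gates compute it.

\begin{cor}\label{cor:lossless}
For every power of two $k\ge2$ and every $\varepsilon>0$, there is an infinite family of LDPC codes of rate $1-1/k$, constructible in deterministic polynomial time, with linear-size encoders and the following property. For some constants $c$ and $\alpha>0$, all variable degrees are at most $c$, and every set of $a\le\alpha N$ variables has at least $(1-\varepsilon)ca$ checks joined to it exactly once.
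\end{cor}
\begin{proof}
Assume $\varepsilon<1$ and take $\xi=\varepsilon/3$. Set $v(w0)=0$ for all $w$, and use the other inputs as the message. The outputs form the code with checks $x(w0)+(H_Jx)(w)=0$. Its matrix differs from $H_J$ in at most one entry per column. Take $c=h+1$ and note that $(1-\xi)h-1\ge(1-3\xi)c$.
\end{proof}

We return to RMA codes. The message is repeated $q$ times and passed through $L$ accumulators, of which the $l$th is preceded by an interleaver $\pi_l$.

\begin{thm}\label{thm:rma}
Let $q\ge2$, $L\ge1$, $0<\varepsilon<1$, and let $k\ge2$ be a power of two. Replace each accumulator by \eqref{eq:acc}, with $\xi$ sufficiently small. The resulting code has rate $1/q$, bounded degrees, and an encoder with $O(N)$ gates. There is an $\alpha>0$ such that, with probability tending to $1$ as $J\to\infty$ over a uniform $\pi_1$, and for all $\pi_2,\ldots,\pi_L$, the factor graph is $(\alpha N,q-1-\varepsilon)$-free and the transmitted code has minimum distance $\Omega(N)$.
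\end{thm}
\begin{proof}
The rate, degrees, and encoder follow from the discussion above. Write \eqref{eq:acc} as $v=Bx$, and put $\eta=\varepsilon/3$, $\kappa=(q+5)/\eta$, and $c'=h+2$. Always $|Bx|\le c'|x|$. If $1/\xi\ge\kappa+2$ and $|x|\le\alpha_1N$, then also
\[
|Bx|\ge|H_Jx|-|x|\ge\kappa|x| .
\]

Consider a message $u$ of weight $a_0$ and a word $x$ of weight $a_1$ on the outputs of the first accumulator, where $1\le n=a_0+a_1\le N/c'$. Let $\omega$ be the number of positions at which both $Bx$ and the repeated and interleaved message equal $1$. A union bound over subsets of the $qa_0$ repeated ones gives
\[
\Pr[\omega\ge(1+\eta)n]\le2^{qn}(c'n/N)^{(1+\eta)n}.
\]
There are at most $(2\ee N/n)^n$ pairs $(u,x)$ for each $n$. The probability that the event occurs for some pair with $n\le\alpha N$ is thus at most $\sum_{1\le n\le\alpha N}(C(n/N)^\eta)^n$ for a constant $C$. Choose $\alpha\le\min(\alpha_1,1/c')$ with $C\alpha^\eta\le1/2$. Then this sum tends to zero, and we assume that the event occurs for no such pair.

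Take a trapping set with $a\le\alpha N$. Let it contain $a_0$ message nodes and $a_l$ outputs of accumulator $l$, and let it violate $b_l$ checks of that accumulator. Since $\omega\le|Bx|$, we have $2\omega\le(1-\eta)|Bx|+(1+\eta)^2n$. Therefore
\begin{align*}
b_1&=qa_0+|Bx|-2\omega\\
&\ge(q-1-3\eta)a_0+(\eta\kappa-4)a_1 .
\end{align*}
For $l\ge2$ we have $b_l\ge\kappa a_l-a_{l-1}$. Summing over $l$ gives $b\ge(q-1-\varepsilon)a$.

The configuration of a nonzero codeword has $b=0$, so $a>\alpha N$. It also satisfies $a_{l-1}\le c'a_l$ for every $l$, and hence $a_L=\Omega(N)$.
\end{proof}

\section{Expansion of iterated cyclic lifts}
\label{sec:lifts}

The degrees in Section~\ref{sec:feedback} are large constants. To reach degrees such as $(3,6)$, we need sequences of lifts of an arbitrary base graph in which all small subgraphs have few more edges than vertices. It was recently shown in \cite{mh26} that iterated random lifts of a complete graph are lossless expanders when the degrees of the lifts form a suitable increasing sequence. That proof isolates a deterministic notion of a good lift and follows an energy of the projections of a dense set through the levels. Our argument has the same outline, but it works with one fixed degree at all levels, as Lemma~\ref{lem:loop} requires.

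Graphs in this section may have parallel edges but no loops. Let $p$ be prime, and give each edge $e$, oriented from $u$ to $v$, a voltage $\sigma_e\in\Z_p$. The corresponding \emph{$p$-lift} has vertices $(v,i)$, $i\in\Z_p$, and edges $(e,i)$ from $(u,i)$ to $(v,i+\sigma_e)$. A subgraph is \emph{balanced} if some function $\phi$ from its vertices to $\Z_p$ satisfies $\phi(v)-\phi(u)=\sigma_e$ on each of its edges. For $0<\delta\le1$, the lift is \emph{$\delta$-good} if every balanced subgraph with $n\ge1$ vertices has at most $(1+\delta)(n-1)$ edges.

\begin{lem}\label{lem:good}
If $p\ge(33D)^{1+1/\delta}$, every finite graph of maximum degree at most $D$ has a $\delta$-good $p$-lift.
\end{lem}
\begin{proof}
As in \cite{bl06}, we apply the Lov\'asz local lemma to connected subgraphs. Choose the voltages independently and uniformly. For each connected subgraph $K$ with $n$ vertices and $t>(1+\delta)(n-1)$ edges, the bad event is that $K$ is balanced. Its probability is
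\[
p^{-(t-n+1)}\le p^{-t\delta/(1+\delta)}\le(33D)^{-t}.
\]
An edge lies in at most $(2\ee D)^t$ connected subgraphs with $t$ edges. Put $x_K=(8\ee D)^{-t}$. The $x_K$ of the subgraphs through a given edge sum to at most $1/3$. Hence, with $K'$ running over the bad subgraphs that share an edge with $K$,
\[
x_K\prod_{K'}(1-x_{K'})\ge(12\ee D)^{-t}\ge(33D)^{-t}.
\]
By the local lemma, some choice avoids all bad events. The bound for disconnected subgraphs follows by adding over components.
\end{proof}

Such lifts can also be found efficiently. Run the Moser--Tardos algorithm \cite{mt10} on the events with $t\le t_0$. In its output, any other bad event has probability at most its original probability divided by the product above \cite{hss11}, hence at most $x_K$. On a graph with $E$ edges, the failure probability is then at most $E4^{-t_0}$. For $t_0=O(\log N)$ and $E=O(N)$, the expected running time is polynomial in $N$.

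\begin{thm}\label{thm:tower}
Let $G_0$ have maximum degree at most $D$, and let each $G_{j+1}$ be a $\delta$-good $p$-lift of $G_j$, with $p$ prime. Put $\alpha_0=\exp(-16D^2p^3/\delta^2)$. Every set $S$ of fewer than $\alpha_0p^J$ vertices of $G_J$ spans at most $(1+2\delta)|S|$ edges. If $J\ge1/\delta$, the girth of $G_J$ exceeds $1/\delta$.
\end{thm}
\begin{proof}
Lifting never decreases the girth. If $G_j$ and $G_{j+1}$ have the same finite girth $t$, a shortest cycle of $G_{j+1}$ projects to a balanced cycle of length $t$. Then $t\le(1+\delta)(t-1)$, so $t>1/\delta$. This proves the second claim.

For the first claim, let $S$ be an inclusion-minimal set spanning more than $(1+2\delta)|S|$ edges, and let $F$ be the subgraph it induces. We must show that $|S|\ge\alpha_0p^J$. By minimality,
\begin{equation}\label{eq:touch}
\text{every $U\subseteq S$ meets at least $(1+2\delta)|U|$ edges of $F$.}
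\end{equation}

For a vertex $v$ or an edge $e$ of $G_j$, let $f(v)$ or $f(e)$ be the number of vertices or edges of $F$ above it. We ignore vertices and edges with $f=0$. The edges above $e$ form a matching, so $f(e)\le f(v)$ whenever $v\in e$. For $j<J$, define distributions on $\Z_p$ by
\[
\rho_v(i)=f(v,i)/f(v),\qquad\rho_e(i)=f(e,i)/f(e).
\]
For an edge $e$ from $u$ to $v$, put
\[
\gamma_e=\sum_i|\rho_u(i)-\rho_v(i+\sigma_e)| .
\]
We compare the two quantities
\[
Q_j=\sum_{v\in G_j}f(v)m_v^2,\qquad E_j=\sum_{e\in G_j}f(e)\gamma_e^2,
\]
where $m_v=\max_i\rho_v(i)-1/p$.

\emph{A lower bound on $\sum_jQ_j$.} Let $\KL$ denote relative entropy, and let $\upsilon$ be the uniform distribution on $\Z_p$. With $\Phi_j=\sum_{v\in G_j}f(v)\ln f(v)$, we have
\[
\sum_{v\in G_j}f(v)\KL(\rho_v\|\upsilon)=|S|\ln p+\Phi_{j+1}-\Phi_j .
\]
Here $\Phi_J=0$ and $\Phi_0\le|S|\ln|S|$. At most $p-1$ of the numbers $\rho_v(i)-1/p$ are positive, each is at most $m_v$, and the negative ones have total modulus at most $(p-1)m_v$. Thus
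\[
\KL(\rho_v\|\upsilon)\le p\sum_i(\rho_v(i)-1/p)^2\le p^3m_v^2 .
\]
Summing over the levels gives
\begin{equation}\label{eq:Q}
p^3\sum_{j<J}Q_j\ge|S|\ln(p^J/|S|).
\end{equation}

\emph{An upper bound on $\sum_jE_j$.} Let
\[
R_j=\sum_{e\in G_j}\sum_{v\in e}f(e)\ln\frac{f(v)}{f(e)} .
\]
Then $R_J=0$. Also $R_0\le D|S|$, since each term is at most $f(v)$. Expanding the logarithms shows that $R_j-R_{j+1}$ equals
\[
\sum_{e\in G_j}f(e)\bigl[\KL(\rho_e\|\rho_u)+\KL(\rho_e\|\rho_v(\cdot+\sigma_e))\bigr].
\]
By Pinsker's inequality and the triangle inequality, the bracket is at least $\gamma_e^2/4$. Hence
\begin{equation}\label{eq:E}
\sum_{j<J}E_j\le4D|S|.
\end{equation}

\emph{Comparison at one level.} Fix $j<J$ and $\tau>0$. The set $A_v=\{i:\rho_v(i)>1/p+\tau\}$ is a proper subset of $\Z_p$. It is nonempty exactly when $v$ lies in $W=\{v:m_v>\tau\}$. Call an edge $e$ from $u$ to $v$ \emph{matched} if $A_v=A_u+\sigma_e$.

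A matched edge that meets $W$ has both ends in $W$. These edges form a balanced graph $K$ on $W$, as is seen by taking
\[
\phi(v)=|A_v|^{-1}\sum_{i\in A_v}i
\]
in the field $\Z_p$. For each $r\ge1$, the edges of $K$ with $f(e)\ge r$ have both ends in $\{v\in W:f(v)\ge r\}$. Applying $\delta$-goodness to these edges and summing over $r$ gives
\[
\sum_{e\in K}f(e)\le(1+\delta)\sum_{v\in W}f(v).
\]
Now apply \eqref{eq:touch} to the vertices of $S$ above $W$, and subtract. We obtain
\begin{equation}\label{eq:cut}
\delta\sum_{v:\,m_v>\tau}f(v)\le\sum_{e\text{ unmatched}}f(e).
\end{equation}

If $e$ is unmatched, then $1/p+\tau$ lies between $\rho_u(i)$ and $\rho_v(i+\sigma_e)$ for some $i$. The values of $\tau$ for which this happens have total measure at most $\gamma_e$, and none exceeds $\max(m_u,m_v)$. Multiply \eqref{eq:cut} by $2\tau$ and integrate over $\tau>0$. By the Cauchy--Schwarz inequality and $f(e)\le\min(f(u),f(v))$,
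\[
\delta Q_j\le2\sum_ef(e)\gamma_e\max(m_u,m_v)\le2\sqrt{E_j\cdot DQ_j}.
\]
So $Q_j\le4DE_j/\delta^2$. With \eqref{eq:Q} and \eqref{eq:E}, this gives $\ln(p^J/|S|)\le16D^2p^3/\delta^2$.
\end{proof}

\section{Regular LDPC codes with linear-size encoders}

We now combine Lemma~\ref{lem:loop} with Theorem~\ref{thm:tower}. We lift a triangular graph repeatedly and then close it with feedback edges. The feedback edges realize the map $P$, and their check ends lie so far apart that they hardly affect expansion.

\begin{thm}\label{thm:main}
Let $3\le c<d$ and $g_0\ge4$ be integers, and let $\varepsilon>0$. There are integers $n_0,p$ and a constant $\alpha>0$, depending only on $c,d,g_0,\varepsilon$, such that for every large $J$ some $(c,d)$-regular Tanner graph with $N=n_0p^J$ variable nodes has the following properties.
\begin{enumerate}
\item Its girth is at least $g_0$.
\item Every set of $a\le\alpha N$ variables has at least $(c-1-\varepsilon)a$ neighbors, of which at least $(c-2-2\varepsilon)a$ are joined to it exactly once. In particular, the graph is $(\alpha N,c-2-2\varepsilon)$-free.
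\item Its code has an encoder with fewer than $cN$ gates and depth $O(\log N)$. The dimension is $(1-c/d)N$ for odd $c$, and one more for even $c$.
\end{enumerate}
A randomized polynomial-time algorithm outputs such a graph and its encoder with probability $1-o(1)$.
\end{thm}
\begin{proof}
Choose an odd integer $\ell\ge\max(g_0,3(c+1)/\varepsilon)$, and put $\delta=1/\ell$. By Dirichlet's theorem, there is a prime $p\ge(33d)^{1+\ell}$ such that $c-2$ divides $p-1$.

\emph{The base graph.} We build an oriented bipartite multigraph $G_0$. Every check has exactly one outgoing edge, leading to the variable it defines, and its other edges are its inputs. Every variable has at most one incoming edge, and those with none are information nodes. A variable of current degree $t$ has $c-t$ \emph{free sockets}. There are three steps.

First, take a \emph{root check}, as yet without inputs, that defines a variable $r$. This is the first \emph{hub variable}. Repeatedly attach a new check to a free socket of a hub variable, give it $d-2$ new information nodes as its other inputs, and let it define a new hub variable. The number of free sockets on hub variables starts at $c-1$ and grows by $c-2$ each time. Stop when it equals $p$. These sockets are the \emph{outlets}. They are numbered by $\Z_p$ and remain unused in $G_0$. The tree formed by the hub variables and the checks between them is the \emph{hub}.

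Second, for each $i\in\Z_p$, add a new tree of depth $\ell$ rooted at a check $o_i$, called a \emph{port}. The port has degree $d-1$, the other checks have degree $d$, and the variables at depth less than $\ell$ have degree $c$. The leaves are variables because $\ell$ is odd. Each check defines one of its children.

Third, let $\varphi$ be the number of free sockets other than outlets. If there are $n'$ variables and $m'$ checks so far, counting edges from both sides gives
\[
cn'-\varphi-p=dm'-p-(d-1).
\]
Thus $\gcd(c,d-c)$ divides $\varphi-(d-1)$, and there are integers $t_1\ge d$ and $t_2\ge1$ with
\[
\varphi+ct_1-(d-c)t_2=d-1 .
\]
Add $t_1$ information nodes, and reserve $d-c$ of their sockets. Then, $t_2$ times, add a check, attach its $d-1$ inputs to free sockets that are neither reserved nor outlets, and let it define a new variable. Each addition lowers the number of available sockets by $d-c$, and exactly $d-1$ are available before the last one. So the process can be completed. Apart from the outlets, it leaves the $d-c$ reserved sockets and the $c-1$ sockets of the last variable. Attach these as the inputs of the root check.

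The orientation of $G_0$ is acyclic: list the information nodes, the rest of the port trees, the nodes of the third step, the root check, and the hub, in this order. The graph is $(c,d)$-regular except for one missing edge at each outlet and each port. Let it have $n_0$ variables and $m_0\ge p$ checks.

\emph{The Tanner graph.} By Lemma~\ref{lem:good} with $D=d$, choose $G_1,\ldots,G_J$, each a $\delta$-good $p$-lift of its predecessor. This is the only random step. The remark after that lemma, with $t_0=\lceil\log_2N\rceil$, gives the algorithmic claim.

The nodes of $G_j$ are pairs $(v,w)$ with $w\in\Z_p^j$, and the covering map to $G_{j-1}$ deletes the last letter of $w$. We name the port $(o_i,w)$ by the word $iw\in\Z_p^{j+1}$. The hub lifts to $p^J$ disjoint copies in $G_J$, and copy $w$ is the one containing $(r,w)$. For all $w\in\Z_p^J$ and $i\in\Z_p$, add a \emph{feedback edge}
\[
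\text{from outlet $i$ of copy $w$ to the port named $wi$.}
\]
Note that the new letter is placed last, whereas the type of a port is the first letter of its name. Every outlet and every port is used once, so the resulting graph $\Gamma$ is $(c,d)$-regular. It has $N=n_0p^J$ variables and $M=m_0p^J=cN/d$ checks.

\emph{Girth and expansion.} The port trees lift to disjoint trees, one for each port of $G_J$. A node at depth less than $\ell$ in such a tree has all its edges in that tree, except for the feedback edge at the port. Suppose a subgraph of minimum degree at least two contains a feedback edge. Then it contains a path from the corresponding port down to depth $\ell$. Consequently, such a subgraph with $n$ nodes has at most $n/\ell$ feedback edges.

In particular, a cycle through a feedback edge has length at least $\ell$. For $J\ge\ell$, so does every other cycle, by Theorem~\ref{thm:tower}. This proves 1), and shows that $\Gamma$ has no parallel edges.

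Let $S$ be a set of fewer than $\alpha_0p^J$ nodes of $\Gamma$. Repeatedly delete nodes of degree at most one from the subgraph it induces, losing at most one edge per node. The remaining set $S'$ spans at most $(1+2/\ell)|S'|$ edges of $G_J$ by Theorem~\ref{thm:tower}, and at most $|S'|/\ell$ feedback edges. Hence $S$ spans at most $(1+3/\ell)|S|$ edges.

Put $\alpha=\alpha_0/((c+2)n_0)$. Let $S$ consist of $a\le\alpha N$ variables and their $n$ neighbors, so that $|S|\le(c+1)a<\alpha_0p^J$. Then
\[
ca\le a+n+3(c+1)a/\ell\le n+(1+\varepsilon)a .
\]
At least $2n-ca$ of the neighbors receive exactly one edge. This proves 2).

\emph{The feedback equation.} We use the notation of Section~\ref{sec:feedback} with $k=p$ and $|\Lambda|=1$. For $y\in V_{j+1}$, \emph{evaluate} $G_j$ on $y$ as follows. Set all information nodes to zero, supply $y(w)$ as the missing input of the port named $w$, and compute the other variables in order. Let $T_jy\in V_j$ list the values of the variables $(r,w)$. An evaluation takes at most $(d-2)m_0p^j$ gates and has constant depth.

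If we copy the evaluation of $G_{j-1}$ on $y$ to $G_j$ along the covering map, all checks are satisfied and the ports receive $Py$. The copy is therefore the evaluation of $G_j$ on $Py$. In particular, $T_jP=PT_{j-1}$.

Every directed cycle of $\Gamma$ uses a feedback edge, so it passes through a hub and through the root check of that hub. Hence, for any information bits $u$ and any $z\in V_J$, there is exactly one word $X(u,z)$ that equals $u$ on the information nodes, equals $z(w)$ at each $(r,w)$, and satisfies all checks other than the root checks. It is linear in $(u,z)$.

Let $s(w)$ be the sum of the inputs of the check defining $(r,w)$ in the word $X(u,0)$. In $X(0,z)$, all variables of hub copy $w$ equal $z(w)$, so the ports receive $Pz$. The inputs of the root checks then sum to $T_JPz$. It follows that the codewords of $\Gamma$ are exactly the words $X(u,z)$ with
\[
z=s+T_JPz .
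\]
By Lemma~\ref{lem:loop}, the solutions correspond bijectively to those of a single binary equation $z_0=s_0+T_0Pz_0$.

Suppose $c$ is odd. The inputs of the root check of $G_0$ are information nodes and an even number, $c-1$, of copies of one variable. So $T_0=0$, and each of the $2^{N-M}$ choices of $u$ extends to exactly one codeword.

Suppose $c$ is even. The checks of $\Gamma$ sum to zero, so there are at least $2^{N-M+1}$ codewords. Each $u$ extends to at most two of them, and hence to exactly two. Both values of $z_0$ are thus always solutions, and $z_0$ serves as one more message bit.

\emph{The number of gates.} Computing $X(u,0)$ and $s$ takes at most $(d-2)M$ gates. By Lemma~\ref{lem:loop} and $m_0\ge p$, finding $z$ takes at most $(d-1)M/(p-1)$ gates. On the hubs, $X(0,z)$ consists of copies of bits of $z$. Elsewhere it is a copy of the evaluation of $G_{J-1}$ on $z$, which takes at most $(d-2)M/p$ gates. Adding $X(0,z)$ to $X(u,0)$ takes at most $M$ gates. The total is at most
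\[
(d-1)M+\frac{2d-3}{p-1}M<dM=cN .
\]
Each level has constant depth, so the depth is $O(J)=O(\log N)$. This proves 3).
\end{proof}

The constants $c-1$ and $c-2$ cannot be increased, since the $a$ variables on a path have at most $(c-1)a+1$ neighbors and violate at most $(c-2)a+2$ checks. The gate count is essentially that of computing the syndrome check by check, which takes $(d-1)M$ gates.

\begin{cor}
For $\varepsilon<1/4$, the codes of Theorem~\ref{thm:main} have minimum distance and stopping distance greater than $\alpha N$. If $c\ge5$, bit flipping corrects a constant fraction of worst-case errors in linear time. On a binary-input symmetric memoryless channel, the bit error probability after $t<g_0/4$ iterations of belief propagation is the one given by density evolution for the $(c,d)$-regular ensemble.
\end{cor}
\begin{proof}
Every nonempty set of at most $\alpha N$ variables has a check joined to it exactly once. For $c\ge5$, the expansion factor $c-1-\varepsilon$ exceeds $3c/4$, which is the hypothesis of the decoding theorem of \cite{ss96}. Finally, the neighborhood of depth $2t$ of every variable is a tree, on which density evolution is exact \cite{ru01b}.
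\end{proof}

\section{Conclusions}

The absence of a linear trapping set distance observed in \cite{kgkc09} is shared by all nonzero codes on bounded-degree graphs of sublinear gap, but it is not a consequence of linear-time encoding. A small fraction of feedback checks removes it from the RMA ensemble. For all $3\le c<d$, regular LDPC codes can have a trapping set ratio arbitrarily close to the optimum while being encoded with less than one gate per edge.

These results have limitations. The constants $n_0$, $p$, and $1/\alpha$ in Theorem~\ref{thm:main} are far too large for practical block lengths, and $\alpha$ decreases as the prescribed girth grows. The graphs of that theorem are not constructed deterministically, and we give no faster encoder for a typical member of the regular ensemble. It remains open whether linear-size encoders are compatible with the value of $\alpha$ attained by that ensemble, or with linear trapping set distance and girth tending to infinity.

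\end{document}
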